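# On the critical tail exponent for local algorithms in the random linear multidimensional assignment problem

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the linear multidimensional assignment problem of fixed dimension $d\ge3$ with iid continuous costs that are bounded from above and whose quantile function has a power singularity $-c_0u^{-\beta}$ at the origin. We find an explicit critical exponent $\beta_d$, which increases from $\beta_3\approx2.39$ to $\pi$ as $d$ grows. For $\beta\ge\beta_d$, a local message-passing algorithm finds, in expectation, all but an arbitrarily small fraction of the optimal assignment. For $\beta<\beta_d$, no local algorithm does so. In that range, with high probability, branch-and-bound with linear programming bounds and branching on single variables needs exponentially many nodes.

**Keywords** Multidimensional assignment problem · Heavy tails · Local algorithms · Phase transition · Branch-and-bound

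## 1 Introduction

An instance of the linear, or axial, multidimensional assignment problem (LMAP) has $d$ disjoint *sides* of $n$ vertices each. An *edge* $e$ contains one vertex from each side and has a cost $\phi_e$. One seeks

$$
Z_n^*=\min\Big\{\sum_e\phi_ex_e\ :\ \sum_{e\ni v}x_e=1\text{ for every vertex }v,\quad x_e\in\{0,1\}\Big\}.\tag{1}
$$

The problem goes back to Pierskalla [1]. It is NP-hard for $d\ge3$ [2] and is commonly solved by branch-and-bound [3].

When the costs are iid with distribution $F$, what can be computed depends on the left tail of $F$. Extending work of Kravtsov [4], Krokhmal [5] proved that the ratio of the greedy cost to $Z_n^*$ tends to one for several classes of distributions bounded from above. These include distributions for which $F^{-1}$ has a logarithmic singularity at the origin; see [6] for related results with $d=2$. Remark 3.1 of [5] singles out a case that the method does not reach:

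$$
F\text{ is continuous},\qquad F^{-1}(1)<\infty,\qquad F^{-1}(u)\sim-c_0u^{-\beta}\quad(u\to0+),\qquad c_0,\beta>0.\tag{2}
$$

Here the cheapest edge at a typical vertex has cost of order $-a_n$, where $a_n=c_0n^{(d-1)\beta}$. For large $\beta$ a few extreme entries dominate $Z_n^*$, and the cost ratio says nothing about the rest of the assignment. We therefore ask for the optimal edges themselves, and measure errors in cost against $na_n$.

We show that the family (2) contains a phase transition. Let $\beta_d$ be the unique root, larger than $1/(d-1)$, of

$$
\beta=\mathrm B\Big(\frac12+\frac1{2(d-1)\beta},\ \frac12+\frac1{2(d-1)\beta}\Big),\tag{3}
$$

where $\mathrm B$ is the Beta function. Then $\beta_3\approx2.39$, $\beta_4\approx2.66$, and $\beta_d\uparrow\pi$. For fixed $d\ge3$, under (2), we prove the following.

- If $\beta\ge\beta_d$, then for each $\varepsilon>0$ a local algorithm misses at most $\varepsilon n$ optimal edges in expectation. It yields an assignment with expected excess cost at most $\varepsilon na_n$, in time $O(n^d)$ with high probability (Theorem 2).
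- If $\beta<\beta_d$, every local algorithm makes $\Omega(n)$ errors in expectation. With high probability the linear programming (LP) relaxation has gap $\Omega(na_n)$, and LP-based branching on variables needs $2^{\Omega(n)}$ nodes (Theorem 3).

For $d=2$ and uniform or exponential costs, the limiting optimum was constructed by Aldous [7] and is found by message passing [8]. For $d\ge3$ and such costs, Martin, Mézard and Rivoire [9] predicted a glassy phase, and Frieze and Sorkin [10] gave an $n^{o(1)}$-approximation when $d=3$. The closest precedent for our result is due to Gamarnik, Nowicki and Swirszcz [11]. They located a transition in long-range independence for exponentially weighted independent sets, where the distributional recursion reduces to a scalar equation. Our recursion has no such reduction, and the main step (Theorem 1) determines its stability without solving it. Equation (3) comes from a sharp Hilbert-type inequality at a self-similar solution, in analogy with the Joseph–Lundgren exponent [12].

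To pass from stability to finite instances we adapt three known ideas: bivariate uniqueness [13], interpolation for diluted spin glasses [14, 15], and Toninelli's perturbation of the replica symmetric bound [16].

## 2 A message-passing algorithm for LMAP with power-law iid costs

Throughout, $d\ge3$ is fixed, (2) holds, and "whp" means with probability tending to one. Put

$$m=d-1,\qquad\alpha=1/\beta,\qquad\gamma=\alpha/m,\qquad w_e=(F^{-1}(1)-\phi_e)/a_n.$$

The weights $w_e$ are positive, and $n^m\mathsf P\{w_e>x\}\to x^{-\alpha}$. Let $G$ be the weighted hypergraph, and let $\operatorname{val}(G)$ and $\operatorname{lp}(G)$ be the largest weights of a matching and of a fractional matching. Matchings of either kind extend to perfect ones. Hence $Z_n^*=nF^{-1}(1)-a_n\operatorname{val}(G)$, and likewise for the LP value $Z_n^{LP}$. The optimal assignment $M^*$ is a.s. unique.

An algorithm that selects a set of edges is *local*, with parameters $\kappa,\rho$, if its decision on $e$ depends only on $w_e$ and on the weighted radius-$\rho$ neighborhood of $e$ formed by edges of weight at least $\kappa$. The rule may depend on $n$ and use iid marks, but it does not see vertex labels.

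The local weak limit [17] of $G$ is a tree $\mathcal T$ with root $o$. The weights of the child edges of each vertex form a Poisson process of intensity $\nu(dw)=\alpha w^{-\alpha-1}dw$, and each such edge has $m$ child vertices. Dynamic programming leads to the recursion

$$
X_{v\to e}=\max\Big\{0,\ \sup_{e'\ni v,\ e'\ne e}\Big(w_{e'}-\sum_{u\in e'\setminus v}X_{u\to e'}\Big)\Big\}.\tag{4}
$$

For a distribution function $H$ on $[0,\infty)$, let $Y_k$ be a sum of $k$ independent $H$-distributed variables. Recursion (4) preserves $H$ precisely when

$$
H(x)=\exp\{-\mathsf E(x+Y_m)^{-\alpha}\},\qquad x>0.\tag{5}
$$

A solution exists by the Schauder–Tychonoff theorem, applied to the compact convex set of laws with $H(x)\ge\exp(-x^{-\alpha})$. Every solution has a smooth positive density on $(0,\infty)$. Also $H(0)=0$, since otherwise the expectation in (5) would diverge as $x\to0$.

Each solution defines messages on $\mathcal T$, as in [7, 13]. The messages sent towards the root from any given depth are iid with law $H$ and independent of the weights above that depth; the others follow from (4). Seen from an edge, its $d$ branches are iid, so the construction is invariant under change of root. Put

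$$M_H=\Big\{e:\ w_e>\sum_{v\in e}X_{v\to e}\Big\}.$$

For any $v\in e$, membership in $M_H$ means that $e$ maximizes $w_e-\sum_{u\in e\setminus v}X_{u\to e}$ among the edges at $v$. Thus $M_H$ is a perfect matching. It is optimal on each truncated tree when boundary vertices charge their messages as prices, so no finite change improves it.

Call an edge *heavy* if its weight exceeds a constant $K_0$. We take $K_0$ so large that the heavy edges form a subcritical hypergraph whose components whp have at most $\log_2n$ edges. The component sizes then have bounded moments. A matching is *tidy* if, in each heavy component $C$, its heavy edges weigh at least $\operatorname{val}(C)-K_0|C|$, where $|C|$ counts vertices. Both $M^*$ and $M_H$ are tidy, since otherwise re-optimizing $C$ would improve them.

> **Algorithm 1** Message passing for LMAP (1)
>
> **input:** the weights, parameters $\kappa,\rho$, and a solution $H$ of (5)
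>
> 1. Keep the set $E_\kappa$ of edges with weight in $[\kappa,1/\kappa]$. Draw iid initial messages from $H$.
> 2. Update all messages $\rho$ times in parallel by (4).
> 3. Each vertex $v$ proposes the edge $e\ni v$ of $E_\kappa$, if any, that maximizes $w_e-\sum_{u\in e\setminus v}X_{u\to e}$. Let $A$ be the matching of edges proposed by all their vertices.
> 4. For each heavy component $C$ where $A$ is not tidy, replace the edges meeting $C$ by an optimal matching of $C$, found by enumeration.
>
> **output:** any assignment that extends the result, and its cost $\widetilde Z_n$

Steps 1–3 are local, and the whole algorithm whp takes time $O(n^d)$. Its accuracy is governed by

$$
\mathcal K(x,y)=m\alpha\,\mathsf E(x+y+Y_{m-1})^{-\alpha-1},\qquad
\Lambda(H)=\sup_\psi\frac{\int\psi\,\mathcal K\psi}{\int\psi^2/H},\tag{6}
$$

where $\mathcal K$ acts as an integral operator on $(0,\infty)$.

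**Lemma 1** *Let $\Lambda(H)\le1$, and run Steps 1–3 on $\mathcal T$. The probability $\varepsilon_{\kappa,\rho}$ that $A$ and $M_H$ differ at $o$ tends to zero as $\kappa\to0$ and then $\rho\to\infty$.*

*Proof* Let $X$ be the root message, and let $X^{(\rho)}$ be obtained from fresh iid messages at depth $\rho$. They are conditionally iid given the weights to that depth. By martingale convergence their joint law tends to that of an exchangeable pair $(X,X')$, and

$$\mathsf P\{X\le x,X'\le x\}=\exp\{-\mathsf E(x+Y_m\wedge Y_m')^{-\alpha}\},$$

where $(Y_m,Y'_m)$ is a sum of $m$ independent copies of the pair.

Put $\Delta(x)=\mathsf P\{X\le x<X'\}$. Replacing the summands of $Y_m$ one at a time gives

$$\mathsf E\big[(x+Y'_m)^{-\alpha}-(x+Y_m)^{-\alpha}\big]^+\le\mathcal K\Delta(x).$$

Hence $\Delta\le H(1-e^{-\mathcal K\Delta})$.

We have $\Delta\le\min(H,x^{-\alpha})$ and $\mathcal K(x,y)\le m\alpha(x+y)^{-\alpha-1}$. So a bound $\Delta=O(x^{-s})$ with $s\le1/2$ improves to $O(x^{-s-\alpha})$, and iteration gives $\int\Delta^2/H<\infty$. If $\Delta\ne0$, then

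$$\int\Delta^2/H<\int\Delta\,\mathcal K\Delta\le\int\Delta^2/H,$$

which is impossible. Thus $X^{(\rho)}\to X$ in probability.

Only finitely many edges at a vertex exceed any positive weight. Therefore the cutoff $\kappa$ disappears in the limit for fixed $\rho$. The proposals converge because the limiting maxima are positive and uniquely attained. □

## 3 The critical exponent

Auxiliary notation introduced in this section is used only here. Put

$$b=(1+\gamma)/2,\qquad\lambda=\alpha\mathrm B(b,b)=m\Gamma(b)^2/\Gamma(\gamma).$$

Since $\Gamma'/\Gamma$ increases, $\lambda$ increases from $0$ to $m$ as $\gamma$ runs through $(0,1]$. Thus (3) has a unique root in the stated range, and $\beta\ge\beta_d$ means $\gamma<1$ and $\lambda\le1$. The critical $\gamma$ decreases to zero with $m$, so $\beta_d\uparrow\mathrm B(\frac12,\frac12)=\pi$.

Let $\mathsf G_a$ be a Gamma variable of shape $a$. Define $S_au(z)=\mathsf Eu(z+\ln\mathsf G_a)$, with adjoint $S_a^*$, and write $S=S_{1+\gamma}$. The Beta–Gamma identity gives

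$$
S_b=\mathcal BS,\qquad S_1u(z)=\mathsf E(Su)(z-\zeta).\tag{7}
$$

Here $\mathcal B$ averages over shifts by the logarithm of a Beta$(b,b)$ variable, and $e^{-\zeta}$ is Beta$(1,\gamma)$.

For any law $H$ on $[0,\infty)$, with Laplace transform $L$, set

$$f(z)=c^{-1}e^{-\gamma z}H(e^z),\quad p=Sf,\quad r=f^m,\quad R=p^m,\quad N=S_1^*R,$$

where $(c\,\Gamma(1+\gamma))^m=\gamma\Gamma(\alpha)$. Using $\alpha s^{-\alpha-1}=\Gamma(\alpha)^{-1}\int_0^\infty t^\alpha e^{-ts}dt$, we obtain

$$
R(-\ln t)=\frac{t^\alpha L(t)^m}{\gamma\Gamma(\alpha)},\qquad
\alpha x\,\mathsf E(x+Y_m)^{-\alpha-1}=\gamma N(\ln x).
$$

Consequently (5) is equivalent to

$$f'=\gamma f\,(N-1).\tag{8}$$

Similarly $\int\psi\mathcal K\psi=\int\varpi\hat\psi^2$, where $\hat\psi$ is the Laplace transform of $\psi$ and $\varpi(t)=mt^\alpha L(t)^{m-1}/\Gamma(\alpha)$. Substituting $\psi(x)=x^{b-1}U(\ln x)$ gives the first formula below, and passing to the adjoint gives the second:

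$$
\Lambda(H)=\lambda\,\big\|p^{(m-1)/2}S_bf^{1/2}\big\|^2
=\sup_\chi\frac{\iint\frac{L(s+t)}{s+t}\chi(s)\chi(t)\,ds\,dt}{\int\chi^2/\varpi}.\tag{9}
$$

The norm is the operator norm on $L^2(\mathbb R)$. The self-similar solution $f\equiv1$ of (8) would give $\Lambda=\lambda$, but it does not correspond to a probability law. We must show that the same threshold applies to actual solutions.

We first record some constants for $\beta\ge\beta_d$. Log-convexity in $\gamma$ gives $\mathrm B(b,b)\ge\pi4^{-\gamma}$. Hence $\alpha\le4^\gamma/\pi$, and $\gamma<0.127$ for $m\ge3$. For $m=2$ we have $\gamma<0.21$, because $0.42\,\mathrm B(0.605,0.605)>1.001$. In all cases $\alpha<0.42$. Set $\omega=10/7$ for $m=2$ and $\omega=4^\gamma$ otherwise. Then

$$\mathsf Ee^{\alpha\omega\zeta}\le\omega.\tag{10}$$

Indeed, for $m=2$ the left side is at most $\Gamma(0.4)\Gamma(1.21)/\Gamma(0.61)<1.39$. For $m\ge3$ we have $\alpha\omega<1/2$, and log-concavity in $\gamma$ gives $\mathsf Ee^{\zeta/2}=\Gamma(\frac12)\Gamma(1+\gamma)/\Gamma(\frac12+\gamma)\le4^\gamma$.

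**Lemma 2** *Let $\beta\ge\beta_d$, and let $f>0$ satisfy $f'=\gamma\eta f$ for a continuous function $\eta$ with $-1<\eta\le0.8$. Put $\Theta=\eta-\ln(1+\eta)$. Then*

$$(Sf)^m\ge S\big(f^me^{-\Theta/\omega}\big).$$

*Proof* We use the following spectral gap bound [18]. For a probability density proportional to $e^{-V}$, put $\mathcal Aw=w''-V'w'$. If $w'>0$ and $-(\mathcal Aw)'\ge\theta w'$, then $\operatorname{Var}u\le\theta^{-1}\mathsf Eu'^2$. Take $V=e^z-(1+\gamma)z$ and $w'=e^{-bz}$. Then $-(\mathcal Aw)'/w'=b^2+(1-b)e^z$, so under the law of $\ln\mathsf G_{1+\gamma}$,

$$\operatorname{Var}u\le b^{-2}\,\mathsf Eu'^2.\tag{11}$$

Put $r=f^m$ and $h=1-e^{-\Theta}=\eta^2\int_0^1se^{-s\eta}ds$. Then $h\ge0.298\eta^2$, and $h\ge\eta^2/2$ when $\eta\le0$. Since $(1-h)^{1/\omega}\le1-h/\omega$, it suffices to prove

$$\mathsf Er-(\mathsf Ef)^m\le\mathsf E(rh)/\omega.$$

For $m=2$ this follows from (11), because $\gamma^2/b^2<0.121<0.298/\omega$.

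For $m\ge3$ put $q=1-1/m$ and $\Phi(r)=r-1-m(r^{1/m}-1)$, so that $\Phi'=1-r^{-q}$. Convexity gives $\mathsf Er-(\mathsf Ef)^m\le\mathsf E\Phi$. We claim that

$$r^2\Phi'^2\le2q\Phi\max\{r,(1+2r)/3\}.\tag{12}$$

For $r\ge1$, the derivative of $r\Phi'^2-2q\Phi$ is $(1-2q)\Phi'^2\le0$. For $r\le1$, the bound $|\Phi'|\ge qr^{-q}(1-r)$ gives

$$-\Big(\frac{3r^2\Phi'^2}{1+2r}\Big)'\le6q|\Phi'|\frac{r(2+r)}{(1+2r)^2}\le2q|\Phi'|.$$

Integrating from $r=1$ proves (12).

The desired inequality is homogeneous, so we may rescale $f$ to make $\operatorname{sgn}(r-1)\sqrt\Phi$ have mean zero. By (11) and (12),

$$
\omega\mathsf E\Phi\le\frac{2\omega\alpha(\alpha-\gamma)}{(1+\gamma)^2}\,\mathsf E\big[\eta^2\max\{r,(1+2r)/3\}\big].
$$

The coefficient is at most $2/\pi^2<0.203$, since $16^\gamma(4^\gamma-\pi\gamma)\le e^{1.2\gamma}\le(1+\gamma)^2$ for $\gamma<0.127$.

Write $\mathsf E\Phi=1.3\,\mathsf E\Phi-0.3\,\mathsf E\Phi$ and apply this bound to the first term. It remains to check that

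$$0.264\,\eta^2\max\{r,(1+2r)/3\}\le rh+0.3\,\Phi.$$

This is clear for $r\ge1$. For $r=1-s\le1$ we have $\Phi\ge qs^2/2\ge s^2/3$. If $0\le\eta\le0.8$, the inequality follows from $0.156s^2-0.122s+0.034>0$. If $\eta<0$, it follows from $0.1s^2-0.324s+0.236>0$ on $[0,1]$. □

**Theorem 1** *If $\beta\ge\beta_d$, equation (5) has a solution with $\Lambda(H)\le1$. If $\beta<\beta_d$, every solution has $\Lambda(H)>1$.*

*Proof* Let first $\beta\ge\beta_d$.

*Step 1: a solution with $N\le1.8$.* The fixed point argument used for (5) also gives a law with

$$-\ln H(x)=\int_x^\infty\min\{\alpha\mathsf E(y+Y_m)^{-\alpha-1},\ 1.8\gamma/y\}\,dy.$$

For this law, $g=\ln r$ satisfies $g'=\alpha(\min\{N,1.8\}-1)$. Let $W=\ln(\mathsf G_{1+\gamma}/\mathsf G_1)$, with independent Gamma variables. From $\mathsf P\{W<s\}=(1+e^{-s})^{-1-\gamma}$ we get $\mathsf EW^+\le(1+\gamma)\ln2$ and $\mathsf EW^-\le\ln2$. Jensen's inequality now gives

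$$\ln N(z)\ge\mathsf Eg(z+W)\ge g(z)-\alpha(1.8+\gamma)\ln2\ge g(z)-0.586.\tag{13}$$

So $g$ increases wherever $g>0.586$. Since $g(+\infty)=-\infty$, we have $g\le0.586$ everywhere. Hence $N\le e^{0.586}<1.8$, the truncation is inactive, and $H$ solves (5).

*Step 2: an averaged bound on $r$.* Apply Lemma 2 with $\eta=N-1$. Put $u=re^{-\Theta/\omega}$ and $V=u/(S^*Su)$. Then $R\ge Su$, so (7) and Jensen's inequality give

$$
\frac{g'(z)}\alpha=\ln N(z)+\Theta(z)\ge\mathsf E\big[(g-\ln V-\Theta/\omega)(z+\zeta)\big]+\Theta(z).\tag{14}
$$

Let $k$ vanish on $(-\infty,0)$ and solve the Volterra problem

$$k(0)=\alpha,\qquad k'=-\alpha\tilde k,\qquad\tilde k(s)=\mathsf Ek(s-\zeta).$$

As long as $\tilde k\le\omega k$, the function $e^{\alpha\omega s}k(s)$ is nondecreasing. Then (10) gives $\tilde k(s)\le k(s)\mathsf E[e^{\alpha\omega\zeta};\zeta\le s]<\omega k(s)$. By continuity, $k>0$ and $\tilde k\le\omega k$ on all of $[0,\infty)$. Moreover $\tilde k(s)\ge k(s)\mathsf P\{\zeta\le s\}$, so $k$ decays exponentially and $\int\tilde k=1$.

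Multiply (14), taken at $z+s$, by $k(s)$ and integrate by parts. All terms grow at most linearly by (13). The integrals of $g$ cancel, and the terms with $\Theta$ have nonnegative sum. We obtain $g(z)\le\int\tilde k(s)\ln V(z+s)\,ds$, and therefore

$$r(z)\le\int\tilde k(s)V(z+s)\,ds.\tag{15}$$

*Step 3: the operator norm.* Let $\mathcal C$ be the set of functions $P\ge0$ with $\|P^{1/2}S_b\|\le1$. It is closed under averaging of translates and under pointwise decrease. Since $S_b$ is normal, the condition is equivalent to $\|S_bP^{1/2}\|\le1$.

By (7) and the Schur test with the function $u$,

$$\|S_bU\|_2^2\le\|SU\|_2^2\le\int U^2/V.$$

Thus $V\in\mathcal C$. Then $r\in\mathcal C$ by (15), and $R\in\mathcal C$ because $R\le Sr$. For nonnegative unit vectors $\chi,\psi$, Hölder's inequality gives

$$
\int\chi\,p^{(m-1)/2}S_b(f^{1/2}\psi)\le\Big(\int\chi R^{1/2}S_b\psi\Big)^{1-1/m}\Big(\int\chi S_b(r^{1/2}\psi)\Big)^{1/m}\le1.
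$$

By (9), $\Lambda(H)\le\lambda\le1$.

Now let $\beta<\beta_d$, so that $\alpha>1/\pi$. Suppose that some solution has $\Lambda(H)\le1$.

*Step 4: a pointwise bound.* Fix $t$ and put $\sigma=-tL'(t)/L(t)$. Log-convexity gives $L(ts)\ge L(t)e^{\sigma(1-s)}$. Testing (9) with $\chi(ts)=s^{\alpha-1/2}e^{-m\sigma s}$ yields

$$1\ge R(-\ln t)\,e^{m\sigma}\big((m+1)\sigma\big)^{-\alpha}\,\frac{\Gamma(\alpha+1/2)^2}{2\Gamma(\alpha)}.$$

The factor involving $\sigma$ is smallest at $\sigma=\gamma$. By Stirling's bounds, $R_0=\sup R$ satisfies

$$R_0^{-1}\ge\sqrt{\pi\alpha/2}\;e^{-1/(6\alpha)}(1+1/m)^{-\alpha}.\tag{16}$$

In particular $N$ is bounded. So is $f$, because $H(x)\le eL(1/x)$.

If $\gamma>1$, then $\int H'^2/H=\gamma^2\int H(x)N(\ln x)^2x^{-2}dx$ is finite. Differentiating (5) gives $\mathcal KH'=mH'/H$, so $\Lambda(H)\ge m$, a contradiction. Hence $\gamma\le1$ and $\lambda>1$.

*Step 5: averages over small scales.* Let $\langle\cdot\rangle$ be a generalized limit of averages over $[-\ell,0]$ as $\ell\to\infty$.

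The function $\ln f$ is Lipschitz and bounded above. Thus $N<1$, and so $f'<0$, wherever $f$ is sufficiently small. It follows that $\ln f$ is also bounded below on $(-\infty,0]$. Averaging $(\ln f)'$ and $f'$ in (8), we get

$$\langle R\rangle=1,\qquad\langle(R-1)S_1f\rangle=0.\tag{17}$$

Test the operator in (9) with $f^{1/2}$ and $p^{(m-1)/2}$, restricted to $[-\ell,0]$. This gives

$$\lambda\,\langle p^{m-1}\mathcal Bp\rangle^2\le\langle p\rangle\langle p^{m-1}\rangle.\tag{18}$$

*Step 6: the case $1\le\alpha\le m$.* The one-sided kernel of $\mathcal B$ is proportional to $e^{-bs}(1-e^{-s})^{b-1}$, which is convex and decreasing. Its cosine transform is therefore nonnegative, and $\langle U\mathcal BU\rangle\ge\langle U\rangle^2$ for bounded $U$.

For $m=2$, (17) and (18) now give $\lambda\le\langle p\rangle^{-2}\le R_0$. For any $m$ they give $\lambda\le R_0^2$, since $p^{m-1}\mathcal Bp\ge R\,\mathcal BR/R_0$ and $\langle p\rangle\langle p^{m-1}\rangle\le1$.

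By (16), $R_0^{-1}\ge1.06\sqrt\alpha\,(1+1/m)^{-\alpha}$. This expression is log-concave in $\alpha$, so it suffices to check the endpoints. For $m=2$ we get $R_0^{-1}>0.66$, while $\lambda\ge\mathrm B(\frac34,\frac34)>1.69$. For $m\ge3$ we get $R_0^{-1}>0.77$, while $\lambda\ge\mathrm B(\frac23,\frac23)>2$. Both are contradictions.

*Step 7: the case $\alpha<1$.* Put $p_0=R_0^{1/m}$ and $v=\langle(R-1)^2\rangle$. Since $p'=\gamma S(f(N-1))$ and $S_1f\le p_0$, Cauchy–Schwarz gives

$$\langle p'^2\rangle\le\gamma^2p_0\langle f(N-1)^2\rangle\le\gamma^2p_0\langle(R-1)^2S_1f\rangle\le\gamma^2p_0^2v.$$

By (17) and (7),

$$\frac v{mp_0^{m-1}}\le\langle(p-1)(R-1)\rangle=\langle(p-S_1f)(R-1)\rangle\le\gamma p_0v\,\mathsf E\zeta.$$

Thus $v\le\alpha R_0v\,\mathsf E\zeta$. Here $\mathsf E\zeta\le2-2\ln2<0.62$, because $\gamma\le1/2$. Also $\alpha R_0<1/0.7$ by (16). Hence $v=0$, so $\langle|p-1|\rangle=0$, and (18) gives $\lambda\le1$. This contradiction completes the proof. □

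## 4 Bounds on the optimal cost of random LMAP

Fix a solution $H$ of (5). The weights may have infinite mean, so we subtract the contribution of the heavy edges. From now on we also allow one-vertex edges, called *options*.

Write $G^h$ for the heavy part of $G$, and put $\Xi(G)=\operatorname{val}(G)-\operatorname{val}(G^h)$. Given a matching $M$, share the weight of each of its edges equally among the vertices of that edge. For $v$ in a heavy component $C$, possibly a single vertex, define

$$\xi_v(M)=|C|^{-1}\big(\text{total share of }C-\operatorname{val}(C)\big).$$

Then $\sum_v\xi_v(M)=w(M)-\operatorname{val}(G^h)$, and $|\xi_v(M)|\le K_0$ if $M$ is tidy. Put $\xi(H)=d\,\mathsf E\xi_o(M_H)$. If $U$ is a union of heavy components, then

$$0\le\operatorname{val}(G)-\operatorname{val}(G^h[U])-\operatorname{val}(G-U)\le K_0|U|,\tag{19}$$

and the same holds for $\operatorname{lp}$.

For $K>K_0$, let $\nu_K$ be the restriction of $\nu$ to $[1/K,K]$, and put $\mu_K(x)=\mathsf E\nu_K(x+Y_m,\infty)$. The *truncated instance* $G^K$ carries, on each $d$-tuple, a Poisson process of edges with intensity $n^{-m}\nu_K$. It also has iid options $q_v\le K$, with distribution function $Q=He^{\mu_K}$ on $[0,K)$. Define

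$$I_K=\int_0^KH\mu_K,\qquad C_K=\int_0^K(1-H-H\mu_K),\qquad P_K=I_K+d\,C_K,$$

and note that $I_K=\int\mathsf E(w-Y_d)^+\nu_K(dw)$. We write $o_K(1)$ for terms that vanish as $n\to\infty$ and then $K\to\infty$.

Couple the edges of $G^K$ to the edges of $G$ with weight in $[1/K,K]$. This can be done with $o(1)$ changes in weight and $o(n)$ exceptional edges, among which we count those heavy in only one instance. Mark the vertices of exceptional edges, those of edges heavier than $K$, and those with $q_v>1/K$. Let $U$ be the closure of the marked set under the heavy edges of both instances, padded with vertices in no heavy edge so that its sides are equal. Since $1-Q(1/K)\le K^{-\alpha}$, subcriticality gives $|U|=o_K(1)n$, both in mean and whp. Outside $U$ the two instances differ only by edges and options of weight at most $1/K$, and by the $o(1)$ changes.

**Lemma 3** *We have $\mathsf E\operatorname{lp}(G^K)\ge nP_K-o(n)$, and*

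$$\mathsf E\,\Xi(G)=\mathsf E\,\Xi(G^K)+o_K(1)n,\qquad nP_K-\mathsf E\operatorname{val}((G^K)^h)=n\xi(H)+o_K(1)n.\tag{20}$$

*Proof* The first identity follows from (19).

On $\mathcal T$, replace the child edges of $v$ with weight outside $[1/K,K]$ by a single option, equal to their contribution to (4) capped at $K$. This option has law $Q$. We obtain the local limit of $G^K$, with messages $X\wedge K$ and the corresponding invariant matching.

Give each vertex the value of the maximum in (4) over all its edges, including its option. On a matched edge these values sum to $w_e+m(w_e-\sum_{v\in e}X_{v\to e})$. By mass transport [17], $d$ times the mean share of the root is

$$d\int_0^K(1-H)-mI_K=P_K.$$

As $K\to\infty$, the bounded variable $\xi_o$ of this matching converges in probability to $\xi_o(M_H)$. This proves the second identity.

Finally, give each edge and option its conditional probability of being matched, given the weights within distance $\rho$. As $\rho\to\infty$ these numbers converge to a fractional matching with the same mean share. Apply the radius-$\rho$ rule in $G^K$, and divide each number by the largest load at its vertices when that load exceeds one. Letting $n\to\infty$ and then $\rho\to\infty$ proves the bound on $\operatorname{lp}$. □

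For $\mathbf k\in\{0,\dots,n\}^d$, form $G_{\mathbf k}$ from $G^K$ by *releasing* $k_i$ vertices of side $i$. A released vertex has no option and may be covered repeatedly. Each edge through it pays an independent price distributed as $X\wedge K$, where $X$ has law $H$.

Fix $\kappa>1/K$ and $\rho$. Compute $E_\kappa$ and $A$ as in Algorithm 1, using only the $d$-vertex edges without released vertices. For $\eta\ge0$ put

$$\operatorname{dist}(M)=|(M\cap E_\kappa)\triangle A|,\qquad\operatorname{val}_\eta=\max_M\{w(M)+\eta\operatorname{dist}(M)\},$$

where $w(M)$ is net of prices.

Let $v$ be an unreleased vertex of side $i$, and put $G^-=G_{\mathbf k}-v$. For an edge $e\ni v$, let $Z_e$ be the change in $\operatorname{val}_\eta(G^-)$ caused by forcing $e$ into the matching, with $E_\kappa$ and $A$ frozen. Given $G^-$, the $Z_e$ form a Poisson process. Let $\mu(x)$ be its mean number of points above $x$, and define

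$$\mathcal D(\mathbf k,i)=\mathsf E\int_0^KH\big(e^{-(\mu-\mu_K)}-1+\mu-\mu_K\big)\ge0.$$

**Lemma 4** *With a constant in $O(\eta)$ that does not depend on $K$,*

$$
\mathsf E\operatorname{val}_\eta(G_{\mathbf k+\mathbf e_i})-\mathsf E\operatorname{val}_\eta(G_{\mathbf k})=\mathcal D(\mathbf k,i)-C_K+O(\eta)+O_K\big((1+k_i)^{-1/2}\big).\tag{21}
$$

*Consequently $\mathsf E\operatorname{val}(G_{\mathbf k})\le nP_K-|\mathbf k|C_K+o(n)$, where $|\mathbf k|=\sum_ik_i$.*

*Proof* Adding $v$ to $G^-$ as an ordinary vertex changes $A$ in $O(1)$ edges on average. The mean gain is therefore $\mathsf E\int_0^K(1-Qe^{-\mu})+O(\eta)$.

To add $v$ as a released vertex, let its edges arrive during a unit time interval. An edge with price $X$ gains $(Z_e-X)^+$, so the initial mean rate of gain is $\mathsf E\int_0^KH\mu$. The identities of released vertices are irrelevant. Hence the instance at time $s$ differs from $G^-$ only in that a Poisson number of edges has mean $(k_i+s)\|\nu_K\|$ instead of $k_i\|\nu_K\|$. The total variation distance is $O_K((1+k_i)^{-1/2})$, and gains are at most $K$. Subtraction gives (21).

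For the last assertion take $\eta=0$ and release all remaining vertices. The edges then no longer interact, and the mean value is $nI_K$. □

**Lemma 5** *If $\Lambda(H)>1$, there is $c_1>0$ such that $\mathsf E\operatorname{val}(G^K)\le(P_K-c_1)n+o(n)$ for all large $K$.*

*Proof* Choose a continuous $\psi\ge0$, compactly supported in $(0,\infty)$, with $\int\psi\mathcal K\psi>\int\psi^2/H$. Let $\delta,\epsilon,y>0$ be small.

Represent a price as the maximum $X$ of an option and of the values of a Poisson family of points, with intensity $\Pi$. The points are of two kinds. Points of the first kind have intensity $\epsilon\,\psi(z)H(z)^{-1}dz$ and take the value $z\pm\delta/2$ according to a fair coin. The other points have constant values, with intensity chosen so that the mean total number of values above $x$ is $\mu_K(x)$. This is possible for small $\epsilon$, because $-\mu_K'\to H'/H>0$ locally uniformly.

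Write $\mathsf E'$ for expectation over coins only, and put $\mathcal L(Y)=y^{-1}\ln\mathsf E'e^{yY}$.

*The interpolation.* Repeat Lemma 4 for $\mathsf E\mathcal L(\operatorname{val}(G_{\mathbf k}))$, with the coin law of each price tilted by $e^{yX}$. Given $G^-$ apart from its coins, let $\mathcal V(\Pi')$ be the mean gain in $\mathcal L$ from adding the maximum of an option and a Poisson family of intensity $\Pi'$.

The functional $\mathcal V$ is concave. To see this, let $\theta_j$ be a Poisson process of intensity $ye^{-y\theta}d\theta$, and let $Y_j$ be copies of $Y$ with independent coins. Then $\mathcal L(Y)$ is the mean of $\max_j(\theta_j+Y_j)$, up to a constant. Condition on the $\theta_j$ and on the copies of the coins of $G^-$. Each new point now has an independent real gain, and the total gain is their maximum. Its mean is $\int(1-Qe^{-\tilde\mu})$ with $\tilde\mu$ linear in $\Pi'$, which proves concavity.

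Let $\Pi_v$ be the intensity of the coin-dependent variables $Z_e$. Concavity gives

$$\mathcal V(\Pi_v)\le\mathcal V(\Pi)-\mathcal V'(\Pi)[\Pi]+\mathcal V'(\Pi)[\Pi_v].$$

Since $X\vee Z=X+(Z-X)^+$, the last term is the rate of gain from edges with a tilted price at $v$. Summing over all vertices gives $\mathsf E\operatorname{val}(G^K)\le nP_K(y)+o(n)$, where

$$
P_K(y)=\mathsf E\!\int\![\mathcal L(w\vee Y_d)-\mathcal L(Y_d)]\,\nu_K(dw)+d\,\mathsf E\Big[\mathcal L(X)-\!\int\![\mathcal L(X\vee Z)-\mathcal L(X)]\,\Pi(dZ)\Big].
$$

Here the coins are fair, and $Y_d$ is a sum of $d$ prices.

*Expansion in $y$.* The coins move each variable by at most $d\delta$. Terms with $w$ or $Z$ below the smallest possible coin value do not depend on $y$, and the remaining intensities are bounded uniformly in $K$. Hence, uniformly in $K$,

$$P_K(y)=P_K+\tfrac y2\Sigma+O(y^2),$$

where $\Sigma$ is obtained by replacing $\mathcal L$ with the variance over coins. We show that $\Sigma$ can be made negative.

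Let $X'$ be $X$ with its coins tossed again. Then $\mathsf E\operatorname{Var}'X=\iint J$, where

$$J(s,s')=H(s\wedge s')-\mathsf P\{X\le s,X'\le s'\}=H(s\wedge s')\big(1-e^{-\epsilon\iota(s,s')}\big)$$

for $s,s'<K$, and

$$\iota(s,s')=\frac14\int\frac{\psi(z)}{H(z)}\mathbf 1\{|s-z|<\delta/2,\ |s'-z|<\delta/2\}\,dz.$$

Express the other variances through joint distribution functions in the same way. With $H$ and $\mu_K$ evaluated at $s\wedge s'$, the second part of $\Sigma$ equals

$$
d\iint\big(J+J\mu_K-\epsilon\iota He^{-\epsilon\iota}\big)=d\iint J\mu_K+\frac d2\epsilon^2\iint H\iota^2+O(\epsilon^3).\tag{22}
$$

The first part is $-\iint J_d(s,s')\,\nu_K(s\wedge s',\infty)$, where $J_d$ is the analogue of $J$ for $Y_d$.

Write the law of $(X,X')$ as $\varrho_0+\varrho$, where $\varrho_0$ is the law of $(X,X)$. The signed measure $\varrho$ has zero marginals, total variation $O(\epsilon)$ and distribution function $-J$. Therefore

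$$J_d=J*\Big(d\,\varrho_0^{*m}+\tbinom d2\varrho*\varrho_0^{*(m-1)}+O(\epsilon^2)\Big).$$

The first summand cancels the first term on the right of (22). For the second, put $J_t(x)=J(x+t/2,x-t/2)$ and use $\varrho([s,\infty)\times[s',\infty))=-J(s,s')$. Its contribution to $\Sigma$ is

$$-\tbinom d2\iint J(s,s')\,\mathsf E\!\int J(w-s-Y_{m-1},\,w-s'-Y_{m-1})\,\nu_K(dw)=-\frac d2\int dt\int J_t\,\mathcal K_KJ_t.$$

Here $\mathcal K_K$ is the kernel (6) with the density of $\nu_K$ in place of that of $\nu$.

For $|t|<\delta$ we have $\iota(x+t/2,x-t/2)=\frac14(\delta-|t|)(\psi(x)/H(x)+o(1))$, uniformly as $\delta\to0$. Thus

$$\Sigma=\frac{d\,\epsilon^2\delta^3}{48}\Big(\int\psi^2/H-\int\psi\mathcal K\psi+o(1)\Big)+O(\epsilon^3),$$

where $o(1)\to0$ as $\delta\to0$ and $K\to\infty$, and the last error is uniform in $K$. Choose $\delta$, then $\epsilon$, then $y$. □

The last lemma applies to two kinds of sequences of instances $G_n$. The first is $G$ minus a fixed number of vertices, with $\eta=0$. The second is $G_{(k,\dots,k)}$, with $k\le n/2$, $K\to\infty$ and $\eta\to0$.

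**Lemma 6** *Let $H$ be a probability law, equal to the law defining the prices in the second case. Suppose that, for every fixed set $D$ of unreleased vertices and every further unreleased vertex $v$, the conditional law of*

$$\operatorname{val}_\eta(G_n-D)-\operatorname{val}_\eta(G_n-D-v)$$

*given $G_n-D-v$ converges in probability to $H$. Then $H$ solves (5). Moreover, the optimal matching and the weights converge locally to $(M_H,\mathcal T)$, where exploration stops at released vertices.*

*Proof* Fix a finite set $B$ of unreleased vertices disjoint from $D$. Starting from $G_n-D-B$, let $T_u$ be the gain from adding only $u\in B$, and let $T$ be the gain from adding all of $B$. The $T_u$ are conditionally independent, so in any subsequential limit they are iid with law $H$.

Adding $u$ first and the other vertices one by one shows that $(T_u,T)$ has the same limiting law as $(T_u,\sum_{u'}T_{u'})$. Put $\Delta=T-\sum_uT_u$. In the limit, $\mathsf Ee^{-T}\Delta=0$ and $\mathsf Ee^{-T}e^\Delta=\mathsf Ee^{-T}$. Hence

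$$\mathsf E\,e^{-T}(e^\Delta-1-\Delta)=0,$$

which forces $\Delta=0$. The same holds for each subset of $B$. So deleting a subset of $B$ from $G_n-D$ asymptotically costs the sum of its $T_u$.

Now explore from a vertex to a fixed depth, following at level $j$ only the edges heavier than $\kappa_j$. Choose the $\kappa_j$ successively so small that, with probability at least $1-\varepsilon$, the ignored edges and options at interior vertices add at most $\varepsilon$ to any matching. Let $D$ and $B$ be the unreleased interior and boundary vertices. The exploration reveals nothing about $G_n-D$, and changes of bounded size alter $\eta\operatorname{dist}$ by $o(1)$ in probability.

Up to $\varepsilon+o(1)$, the optimum therefore solves the matching problem on the explored tree with iid $H$ prices at the boundary and at released vertices. Let $\varepsilon\to0$. Depth one gives (5). At any depth, (4) solves the tree problem, ties have probability zero, and the solution is $M_H$. □

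## 5 Algorithms for LMAP on the two sides of the critical exponent

**Theorem 2** *Consider LMAP (1) with fixed $d\ge3$ and iid costs satisfying (2), where $\beta\ge\beta_d$. Let $H$ be the solution from Theorem 1. For every $\varepsilon>0$ there are $\kappa,\rho$ such that, for all large $n$, Algorithm 1 satisfies*

$$\mathsf E|A\triangle M^*|\le\varepsilon n,\qquad\mathsf E(\widetilde Z_n-Z_n^*)\le\varepsilon na_n.$$

*Proof* The matching produced by Step 4 is tidy, and by Lemma 1 it approximates $M_H$ locally as closely as we wish. Since $\xi_v$ is bounded,

$$\mathsf E\,\Xi(G)\ge n\xi(H)-o(n).\tag{23}$$

Fix $\kappa,\rho$, and pass to a subsequence along which $\mathsf E\operatorname{dist}(M^*)/n\to\delta$. We show that $\delta\le2\varepsilon_{\kappa,\rho}$.

In $G^K$, combine the edges of $M^*$ that lie in $G^K-U$ with an optimal matching of $(G^K)^h[U]$. By (20) and (23),

$$\mathsf E\operatorname{val}_\eta(G^K)\ge n\big(P_K+\eta\delta-o_K(1)\big).$$

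Let $M_{\mathbf k}$ attain $\operatorname{val}_\eta(G_{\mathbf k})$, with ties broken at random. Lemma 4 gives

$$\mathsf E\operatorname{val}_\eta(G_{\mathbf k})\le nP_K-|\mathbf k|C_K+\eta\,\mathsf E\operatorname{dist}(M_{\mathbf k})+o(n).$$

Let $K\to\infty$ and $\eta\to0$ so slowly that these error terms are $o(\eta n)$. Summing (21) along any increasing path from $\mathbf 0$ to $\mathbf k$, we obtain

$$0\le\sum\mathcal D\le\eta\big(\mathsf E\operatorname{dist}(M_{\mathbf k})-\delta n+O(|\mathbf k|)+o(n)\big).\tag{24}$$

Fix a small $\tau>0$. For fixed $\mathbf a\ge\mathbf 0$ and $i$, a single path can contain all the steps $(k\mathbf 1+\mathbf a,i)$ with $\tau n/2\le k\le\tau n$. Since $\operatorname{dist}\le2n$, the average of $\mathcal D$ over these steps tends to zero. A diagonal choice gives $k=k_n$ in this range with $\mathcal D(k\mathbf 1+\mathbf a,i)\to0$ for every $\mathbf a$ and $i$.

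The conditional distribution function $Qe^{-\mu}=He^{-(\mu-\mu_K)}$ then converges to $H$. Deleting finitely many vertices instead of releasing them changes the instance by $o(1)$ in total variation, as in Lemma 4. So Lemma 6 applies to $G_{k\mathbf 1}$.

The neighborhood used by Algorithm 1 meets a released vertex with probability $O(\tau)$. Therefore

$$\mathsf E\operatorname{dist}(M_{k\mathbf 1})\le\big(2\varepsilon_{\kappa,\rho}+O(\tau)+o(1)\big)n.$$

Substituting in (24) and letting $\tau\to0$ gives $\delta\le2\varepsilon_{\kappa,\rho}$.

We have $|A\setminus M^*|\le\operatorname{dist}(M^*)$ and $\mathsf E|A|\ge(1-\varepsilon_{\kappa,\rho}-o(1))n$. Hence $\mathsf E|A\triangle M^*|\le(5\varepsilon_{\kappa,\rho}+o(1))n$, and Lemma 1 gives the first assertion.

Step 4 repairs only components on which $A$ differs from $M^*$. Component sizes have bounded moments, so the components on which the repaired matching differs from $M^*$ contain an arbitrarily small expected fraction of the vertices. Each such vertex changes $\sum_v\xi_v$ by at most $2K_0$. This proves the second assertion. □

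**Corollary 2.1** *Under the assumptions of Theorem 2, the exact optimum can whp be found in time $2^{o(n)}$.*

*Proof* Let $\varepsilon\to0$ slowly. By Markov's inequality, whp $|A\triangle M^*|\le\sqrt\varepsilon\,n$. Try each way of deleting at most $\sqrt\varepsilon\,n$ edges from $A$, and match the $o(n)$ uncovered vertices optimally by dynamic programming over subsets. □

*Remark 2.1* The greedy heuristic of [5] does not reach this accuracy for any $\beta$. Consider an edge of weight in $(4,5)$ that meets two disjoint edges of weight in $(3,4)$, with all other edges meeting these three lighter than $1/(6d)$. Whp there are $\Omega(n)$ such configurations. Greedy takes the middle edge in each, and switching to the outer two gains at least $1/2$. Its excess cost is therefore $\Omega(na_n)$.

**Theorem 3** *Consider LMAP (1) with fixed $d\ge3$ and iid costs satisfying (2), where $\beta<\beta_d$. There is $c>0$ with the following properties.*

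*(i) For every $\kappa,\rho$ and all large $n$, the output $A$ of any local algorithm with these parameters satisfies $\mathsf E|A\triangle M^*|\ge cn$.*

*(ii) Whp, $Z_n^{LP}\le Z_n^*-cna_n$.*

*(iii) Consider branch-and-bound trees that branch on single variables and close a node only if its LP relaxation is infeasible or has value at least $Z_n^*-cna_n$. Whp, every such tree has at least $2^{cn}$ leaves.*

*Proof* (i) Suppose not. Then there are sizes $n\to\infty$ and local algorithms with $\mathsf E|A\triangle M^*|=o(n)$, whose parameters vary as slowly as we wish.

Let $D_0$ contain one vertex from each side. Fix $D\supseteq D_0$ and $v\notin D$, and let $e$ be the edge formed by $v$ and $m$ vertices of $D_0$. Given $x,\delta>0$, condition on $w_e\in[x,x+\delta]$ and on all other edges meeting $D$ being lighter than $\delta$. This event has probability $\Omega(n^{-m})$ and is independent of $G-D$. By symmetry $\mathsf P\{e\in A\triangle M^*\}=o(n^{-m})$, so the algorithm errs on $e$ with conditional probability $o(1)$.

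Put $X_v=\operatorname{val}(G-D)-\operatorname{val}(G-D-v)$. Under the conditioning,

$$X_v<x-|D|\delta\ \Longrightarrow\ e\in M^*\ \Longrightarrow\ X_v\le x+(|D|+1)\delta.\tag{25}$$

Two independent samples of the edges meeting $D\cup\{v\}$ lead whp to disjoint neighborhoods in $G-D-v$, and these are asymptotically independent. Hence the probability of $e\in A$, given also $G-D-v$, has variance $o(1)$. Up to $o(1)$, its mean does not depend on $D$.

Pass to a subsequence along which these means converge for all rational $x,\delta$, and let $\delta\to0$ in (25). The laws of $X_v$ are tight, since $X_v\le\max_{e'\ni v}w_{e'}$. So the conditional law of $X_v$ converges in probability to a deterministic law $H$ that does not depend on $D$. Taking $D=D_0$ shows, by symmetry, that $H$ is the same for all sides.

By Lemma 6, $H$ solves (5) and $\mathsf E\,\Xi(G-D_0)/n\to\xi(H)$. But $\Lambda(H)>1$ by Theorem 1. Lemma 5 and (20), applied to the instance $G-D_0$ of size $n-1$, bound this limit by $\xi(H)-c_1$. This is a contradiction.

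(ii) Take any solution $H$. For fixed $K$, both $\operatorname{val}(G^K)$ and $\operatorname{lp}(G^K)$ have variance $O_K(n)$ by the Efron–Stein inequality. By Theorem 1 and Lemmas 3 and 5, their difference is whp at least $(c_1-o(1))n$.

All but $o(n)$ vertices of $(G^K)^h$ lie in acyclic components, where the LP is integral. So (19) and the coupling give, for a large fixed $K$ and some $c_2>0$, whp

$$\operatorname{val}(G^h[U])+\operatorname{lp}(G-U)\ge\operatorname{val}(G)+2c_2n.\tag{26}$$

The left side is at most $\operatorname{lp}(G)$, which proves (ii).

(iii) Let $M$ be a perfect matching of $U$ that extends an optimal matching of $G^h[U]$. Descend the tree as follows. At a branching on an edge that meets a vertex covered by $M$, follow the child that agrees with $M$. Call any other branching *free*. At a free branching follow both children, adding the edge to $M$ in the child where it is set to one.

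Consider a node reached after $j\le\delta n$ free branchings, with $\delta$ small. The freely excluded edges contain at most $dj$ vertices. Cover each of them that is still uncovered by an edge whose other vertices are uncovered and lie in no freely excluded edge. This respects all fixed variables, and no variable on the remaining vertices is fixed.

We have covered at most $d^2j$ vertices outside $U$, and removing one lowers $\operatorname{lp}(G-U)$ by at most $K$. If $Kd^2\delta\le c_2$, then (26) shows that the node has a feasible fractional assignment of weight at least $\operatorname{val}(G)+c_2n$. For $c<c_2$ it cannot be closed. Every followed path thus contains at least $\delta n$ free branchings, so the tree has at least $2^{\delta n}$ leaves. □

**Corollary 3.1** *If (2) holds with $\beta<1$, there is $\varepsilon>0$ such that whp the LP relaxation has relative gap at least $\varepsilon$, and LP-based branching on variables needs exponentially many nodes even to certify a relative error of $\varepsilon$.*

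*Proof* Here $\alpha>1$. The sum, over the vertices of one side, of the largest incident weight is whp $O(n)$ by the law of large numbers. Hence $|Z_n^*|=O(na_n)$, and Theorem 3 applies. □

## 6 Conclusions

For the random LMAP with costs satisfying (2), local algorithms can recover all but an arbitrarily small fraction of the optimal assignment if and only if $\beta\ge\beta_d$. In particular, they can do so in every fixed dimension $d\ge3$ if and only if $\beta\ge\pi$. Below $\beta_d$, the LP relaxation has a gap of order at least $na_n$, and branching on variables is exponential.

The lower bounds concern these classes of algorithms only. We have not determined whether the exact optimum can be found in polynomial time for all $\beta>\beta_d$, or whether a polynomial algorithm can attain a cost ratio tending to one for $\beta<1$.
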